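# A Short Proof of the Excess Risk Bound for Retrieval-Augmented Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval-augmented model selects evidence from a data-store and passes it to a predictor. Basu, Rawat and Zaheer (2024) bound the excess risk of training the two components together by a generalization term, a retriever term and a predictor term. We give a one-page proof of their bound in corrected form. Both approximation terms follow directly from Jensen's inequality, and one concentration step handles generalization. Correction is unavoidable: the printed inequality is false for three independent reasons, and we give a counterexample for each. Apart from the three amendments, we keep the original generality and all the original constants.

## 1 Introduction

Many learning systems consult an external corpus before making a prediction. In such *retrieval-augmented models* (RAMs), a *retriever* chooses a piece of evidence and a *predictor* uses it to label the input. The training data rarely say which evidence is right, so the two components are often learned together from the prediction loss.

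Basu, Rawat and Zaheer (2024), henceforth BRZ, introduced a statistical framework for this procedure. Their main result, Theorem 3.3 of that paper, separates the effects of the sample, the retriever class and the predictor class. Its proof passes through an auxiliary Gibbs retriever, a guarantee for the exponential mechanism, a truncated Gibbs inequality and three Lipschitz estimates. We remove these intermediate steps by comparing probabilities *multiplicatively* and applying Jensen's inequality.

The inequality cannot be proved exactly as printed, because it is false. We prove it with the following amendments.

1. **Benchmark.** The optimal retriever must not see the label. BRZ's proof uses this convention, but their definition does not.
2. **Temperature.** The term $\log|\mathcal I|/\tau^2$ must be $\log|\mathcal I|/\tau$, which is what the result they cite provides.
3. **Covers.** One of the two classes must be covered simultaneously for all members of the other. The sup-norm covers in their application have this property.

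Our contributions are as follows.

- We prove the amended bound for arbitrary classes, with high probability and in expectation (Sec. 3.4). The entire argument is in Appendix B.
- We recover the printed $\tau^{-2}$ term for retriever classes closed under scaling, including the networks considered by BRZ, whenever $\ell_{\max}\ge1$ (Sec. 3.5).
- We show that undoing any one amendment makes the bound false (Sec. 4).

## 2 Problem setup

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq[-1,1]^{d_x}$ and $\mathcal Y$ is finite. The data-store is a finite set $\mathcal I\subset[-1,1]^{d_z}$, and the loss is clipped at $\ell_{\max}>0$. We abbreviate
$$m=|\mathcal I|,\qquad K=|\mathcal Y|,\qquad B=\ell_{\max}.$$

**Retriever model.** Each $\theta\in\Theta$ gives scores $r_\theta(x,z)$ and a distribution $p_\theta(z|x)\propto e^{r_\theta(x,z)}$ on $\mathcal I$.

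**Predictor model.** Each $\xi\in\Xi$ gives scores $h_\xi(x,z)\in\mathbb R^K$. For $v\in\mathbb R^K$, put $q_v(y)=e^{v^y}/\sum_{y'}e^{v^{y'}}$. The loss is $\ell(v,y)=\min\{B,-\log q_v(y)\}$, so that
$$e^{-\ell(v,y)}=\max\{q_v(y),e^{-B}\}.\tag{1}$$
For a score function $h$, let $g_h(x,z)=\mathbb E[\ell(h(x,z),Y)\mid X=x]$, and write $g_\xi$ for $g_{h_\xi}$.

**Empirical risk minimization and excess risk.** The loss of a pair is
$$F_{\xi,\theta}(x,y)=\sum_{z\in\mathcal I}p_\theta(z|x)\,\ell(h_\xi(x,z),y)\in[0,B].$$
Its population and sample means are $R(\xi,\theta)$ and $R_n(\xi,\theta)$. Let $(\hat\xi,\hat\theta)$ minimize $R_n$ over $\Xi\times\Theta$. The excess risk is
$$\Delta=R(\hat\xi,\hat\theta)-R^*,\qquad R^*=\inf_h\ \mathbb E\min_{z\in\mathcal I}g_h(X,z),\tag{2}$$
where $h$ ranges over all measurable score functions. As in BRZ, we take for granted that the named minimizers exist and that the quantities we integrate are measurable.

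## 3 Joint training and excess risk

### 3.1 Excess risk decomposition

Let $\xi^*$ minimize $\mathbb E\min_z g_\xi(X,z)$ over $\Xi$, and let $M$ be the minimum value. Since $\inf R\le\inf_\theta R(\xi^*,\theta)$,
$$\Delta\le\underbrace{R(\hat\xi,\hat\theta)-\inf R}_{\mathcal E_{\rm gen}}+\underbrace{\inf_\theta R(\xi^*,\theta)-M}_{\mathcal E_{\rm ret}}+\underbrace{M-R^*}_{\mathcal E_{\rm pred}}.\tag{3}$$
We state a bound for each term here and prove the three bounds in Appendix B.

### 3.2 Generalization error

Let $\|F\|_n^2=\frac1n\sum_iF(x_i,y_i)^2$. The seminorms used by BRZ induce the distances
$$d_\xi(\theta,\theta')=\|F_{\xi,\theta}-F_{\xi,\theta'}\|_n,\qquad d_\theta(\xi,\xi')=\|F_{\xi,\theta}-F_{\xi',\theta}\|_n.$$
Write $\mathcal N(A,\nu,d)$ for the least number of closed $d$-balls of radius $\nu$, centered in $A$, that cover $A$. Define
$$f_\Theta(\nu)=\sup_\xi\sqrt{\log\mathcal N(\Theta,\nu,d_\xi)},\qquad \bar f_\Xi(\nu)=\sqrt{\log\mathcal N\big(\Xi,\nu,\sup\nolimits_\theta d_\theta\big)},$$
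$$G_n=\inf_{\varepsilon\in[0,B/2]}\Big\{8\varepsilon+\frac{24}{\sqrt n}\int_\varepsilon^{B/2}\big(f_\Theta(\nu/2)+\bar f_\Xi(\nu/2)\big)\,d\nu\Big\}.$$
Then $\mathbb E\,\mathcal E_{\rm gen}\le\mathbb E\,G_n$, and with probability at least $1-1/n$,
$$\mathcal E_{\rm gen}\le3B\Big(\frac1n+\sqrt{\frac{\log n}{n}}\Big)+G_n.\tag{4}$$

### 3.3 Approximation error

#### 3.3.1 Retriever error

**Assumption 3.1 (BRZ).** For some baseline $b(x)$, the function $\mathrm{gap}(x,z)=g_{\xi^*}(x,z)-b(x)$ belongs to the Sobolev space $W^{\kappa,\infty}([-1,1]^{d_x+d_z})$.

Let $\eta(\theta,\tau)=\|r_\theta+\tau\,\mathrm{gap}\|_\infty$, where it suffices to take the supremum over $\mathcal X\times\mathcal I$. For all $\theta\in\Theta$ and $\tau>0$,
$$\mathcal E_{\rm ret}\le\min\Big\{B,\frac2\tau\Big\}\,\eta(\theta,\tau)+\frac{\log m}{\tau}.\tag{5}$$
The key step is to compare the probability of each evidence with that of the best one, so that the softmax normalizer cancels.

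#### 3.3.2 Predictor error

**Assumption 3.2 (BRZ).** There are a score function $h_*$, with coordinates in $W^{\kappa_{\mathcal I},\infty}([-1,1]^{d_x+d_z})$, and a map $z^*:\mathcal X\to\mathcal I$ such that, for all $x$ and $y$,
$$\big|q_{h_*(x,z^*(x))}(y)-\mathbb P(Y=y\mid X=x)\big|\le\beta:=c_{\mathcal I}\,m^{-\gamma_{\mathcal I}}.$$

Let $D_\xi(x)=\max_y|h_\xi^y(x,z^*(x))-h_*^y(x,z^*(x))|$. Then
$$\mathcal E_{\rm pred}\le2\inf_{\xi\in\Xi}\mathbb E\,D_\xi(X)+(K-1)e^{-B}+\beta e^B.\tag{6}$$
Here the key step is to dominate the true label distribution by a multiple of the predictor's clipped probabilities (1). One use of Jensen's inequality then gives all three terms.

### 3.4 Final excess risk bound

Substituting (4)–(6) into (3) gives the main result.

**Theorem 3.3 (Excess risk of joint training).** *Under Assumptions 3.1 and 3.2, with probability at least $1-1/n$,*
$$\begin{aligned}\Delta\le{}&3B\Big(\frac1n+\sqrt{\frac{\log n}{n}}\Big)+G_n\\&+\inf_{\theta\in\Theta}\inf_{\tau>0}\Big\{\min\Big\{B,\frac2\tau\Big\}\,\|r_\theta+\tau\,\mathrm{gap}\|_\infty+\frac{\log m}{\tau}\Big\}\\&+2\inf_{\xi\in\Xi}\mathbb E\,D_\xi(X)+(K-1)e^{-B}+c_{\mathcal I}\,m^{-\gamma_{\mathcal I}}e^B.\end{aligned}$$
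*The same bound holds for $\mathbb E\,\Delta$, with its first line replaced by $\mathbb E\,G_n$.*

The proof does not use the Sobolev conditions. They matter only when the infima are estimated for specific classes.

The statement in BRZ specifies no probability, and has the coefficient $B$ in place of our $\min\{B,2/\tau\}$. Otherwise it differs in exactly three places.

| Amendment | Printed in BRZ | Theorem 3.3 above |
|---|---|---|
| 1. Benchmark | $\inf_h\mathbb E\min_z\ell(h(X,z),Y)$ | $\inf_h\mathbb E\min_zg_h(X,z)$ |
| 2. Temperature | $\log m/\tau^2$ | $\log m/\tau$ |
| 3. Covers | $f_\Xi(\nu)=\sup_\theta\sqrt{\log\mathcal N(\Xi,\nu,d_\theta)}$ | $\bar f_\Xi(\nu)$ |

### 3.5 Illustrative example: MLP retrievers

Call $\Theta$ *closed under scaling* if $\lambda r_\theta$ is a score function of the class for all $\theta\in\Theta$ and $\lambda>0$. The multi-layer perceptrons (MLPs) of BRZ have this property, because their last layer is unconstrained.

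**Corollary 3.4.** *If $\Theta$ is closed under scaling, then $\mathcal E_{\rm ret}\le2\inf_\theta\|r_\theta+\mathrm{gap}\|_\infty$. If also $B\ge1$, Theorem 3.3 holds with the printed retriever term*
$$\inf_{\theta\in\Theta}\inf_{\tau>0}\Big\{B\,\|r_\theta+\tau\,\mathrm{gap}\|_\infty+\frac{\log m}{\tau^2}\Big\}.$$

The proof is in Appendix C. Thus any uniform approximation rate for $\mathrm{gap}$ passes to the retriever error, with no loss in the exponent and no factor depending on $m$. We do not revisit the covering estimates behind BRZ's separate theorem on MLP rates.

### 3.6 Connections with the original proof

| Term | Proof in BRZ | Proof here |
|---|---|---|
| Retriever | An auxiliary Gibbs distribution, a quoted guarantee for the exponential mechanism, and a quoted Lipschitz bound for softmax | A ratio of two probabilities, followed by Jensen |
| Predictor | A truncated Gibbs inequality and Lipschitz bounds for the clipped logarithm and log-sum-exp, linked through two intermediate risks | One use of Jensen |
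| Generalization | Separate deviation bounds at the empirical and population minimizers | One use of McDiarmid's inequality |

Both proofs use symmetrization and Dudley's entropy bound.

## 4 Counterexamples

Each example below violates the bound obtained from Theorem 3.3 by undoing just one amendment, and also violates the printed bound. The failures occur with probability tending to one and in expectation.

**Setting.** Let $n\to\infty$ through powers of two. Take $m=n$ and $B=\log n$, which matches the polynomial store size and logarithmic clipping level of BRZ. Let $X$ be uniform on $n$ points, and let $Y$ be an independent fair sign.

Predictors have the form $h^y(x,z)=y\,u(x,z)$ with $|u|\le1$. We extend $u$ smoothly from the finite set $\mathcal X\times\mathcal I$ to the cube, keeping $|u|\le1$. For $n\ge16$ clipping is inactive, and
$$\ell=\log2+\log\cosh u-yu,\qquad g=\log2+\log\cosh u.\tag{7}$$
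In particular $R^*\le\log2$. Both assumptions hold with $b=\log2$, $h_*=0$, $\beta=m^{-2}$ and any $z^*$. In each example some predictor vanishes along a suitable $z^*$, so the predictor term is $2/n$.

**Example 1: the benchmark.** Let the classes consist of $u=0$ and $r=0$ alone. Then $G_n=0$, and the retriever term is $0$ on letting $\tau\to\infty$. So the bound tends to zero, while the risk is $\log2$.

The printed benchmark, however, is $0$. An unrestricted $h$ can predict $+1$ with arbitrarily high confidence on one evidence and $-1$ on another, and the minimum over $z$ is taken after $Y$ is revealed. The printed excess risk is therefore $\log2$.

**Example 2: the temperature.** Let $T=10\log n$. The only predictor has $u=0$ on half of the store and $\log\cosh u=1/T$ on the other half. The only retriever is $r=-T\,\mathrm{gap}$. It puts mass $1/(1+e)$ on the second half, so
$$\Delta\ge\frac1{(1+e)T}>\frac1{40\log n}.$$
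Again $G_n=0$. Choosing $\tau=T$, the bound with $\tau^{-2}$ is at most
$$\frac1{100\log n}+O\big(n^{-1/2}\log^{3/2}n\big).$$

**Example 3: the covers.** A retriever and a predictor can share a key, so that together they memorize labels but each is nearly inert with any other partner. Varying one component at a time does not detect this. Appendix D proves the following.

**Proposition 4.1.** *In the setting above, there are finite classes for which $\mathbb P(\Delta>0.1)\to1$, while the bound of Theorem 3.3 with $f_\Xi$ in place of $\bar f_\Xi$ tends to zero in mean.*

## 5 Discussion and related work

**Retrieval and gating.** The framework, both assumptions, the three-way decomposition and the form of the bound are due to BRZ. We know of no other proof or correction of their theorem. Basu et al. (2023) earlier studied prediction from retrieved labeled neighbors. Fernando et al. (2026) compare generalization bounds for tuning a retriever and tuning a generator. Related risk bounds for mixtures of experts appear in Azran and Meir (2004) and Akretche et al. (2024).

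**Softmax and log-loss.** Our ingredients are classical, and the simplification lies in applying them directly to the two quantities of interest. The form of Jensen's inequality we use is the one behind the Gibbs and log-sum inequalities. The case $\eta=0$ of (5) is the usual guarantee for the exponential mechanism (McSherry and Talwar, 2007; Epasto et al., 2020, Theorem 3.1). The factor $e^{2D}$ in Appendix B.3 is the privacy calculation for that mechanism. Estimate (10) also occurs in BRZ's proof of their truncated Gibbs inequality.

**Empirical processes and codes.** The generalization argument is the standard Rademacher method (Shalev-Shwartz and Ben-David, 2014), with Dudley's integral in the truncated form of Srebro and Sridharan. The keys in Example 3 are codewords of Reed and Solomon (1960).

## 6 Conclusion

After three necessary amendments, the excess risk bound for jointly trained RAMs follows from Jensen's inequality and a standard uniform deviation argument. The direct proof also shows that a retriever class closed under scaling pays no approximation penalty for using a softmax.

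## Appendix A. Preliminaries

For a class $\mathcal F$ of bounded functions, let $\mathfrak R=\mathbb E_\sigma\sup_{F\in\mathcal F}\frac1n\sum_i\sigma_iF(x_i,y_i)$, where the $\sigma_i$ are independent fair signs. We use four standard facts. For symmetrization, McDiarmid's inequality and Massart's lemma, see Shalev-Shwartz and Ben-David (2014, Ch. 26).

**Jensen.** For a probability vector $p$ and real numbers $u_j$,
$$\sum_jp_ju_j\le\log\sum_jp_je^{u_j}.\tag{J}$$

**Symmetrization.** $\mathbb E\sup_{F\in\mathcal F}\big(\mathbb EF-\frac1n\sum_iF(x_i,y_i)\big)\le2\,\mathbb E\,\mathfrak R$.

**McDiarmid (1989).** If $\Phi$ is a function of $n$ independent variables, and changing one variable changes $\Phi$ by at most $c$, then $\mathbb P(\Phi-\mathbb E\Phi>t)\le e^{-2t^2/(nc^2)}$ for $t\ge0$.

**Dudley.** If the functions in $\mathcal F$ take values in $[0,B]$ and $N(\nu)=\mathcal N(\mathcal F,\nu,\|\cdot\|_n)$, then for every $\varepsilon\in[0,B/2]$,
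$$\mathfrak R\le4\varepsilon+\frac{12}{\sqrt n}\int_\varepsilon^{B/2}\sqrt{\log N(\nu)}\,d\nu.$$

BRZ quote this last bound. We recall the usual argument so that its constants can be checked. Let $\nu_j=2^{-j}B/2$. Let $F_0$ be the constant $B/2$, and for $j\ge1$ let $F_j$ be the point nearest to $F$ in a minimal $\nu_j$-cover. The increments $F_j-F_{j-1}$ have norm at most $3\nu_j$ and take at most $N(\nu_j)^2$ values.

Massart's lemma bounds the Rademacher average of $L$ functions of norm at most $c$ by $c\sqrt{2\log L/n}$. Hence level $j$ contributes at most $\frac{12}{\sqrt n}\int_{\nu_{j+1}}^{\nu_j}\sqrt{\log N(\nu)}\,d\nu$. Stop at the least $J\ge0$ with $\nu_J\le4\varepsilon$. The remainder $F-F_J$ contributes at most $4\varepsilon$, and $\nu_{J+1}>\varepsilon$ if $J\ge1$. The case $\varepsilon=0$ follows by taking a limit.

## Appendix B. Derivation of the main result

By (3), Theorem 3.3 follows from the three bounds proved below.

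### B.1 Generalization error: proof of (4)

Let $\mathcal F=\{F_{\xi,\theta}\}$. Take a minimal $\nu/2$-cover of $\Xi$ for $\sup_\theta d_\theta$. For each of its centers $\xi'$, take a minimal $\nu/2$-cover of $\Theta$ for $d_{\xi'}$. The resulting pairs form a $\nu$-cover of $\mathcal F$, because
$$\|F_{\xi,\theta}-F_{\xi',\theta'}\|_n\le d_\theta(\xi,\xi')+d_{\xi'}(\theta,\theta').$$
Thus $\sqrt{\log N(\nu)}\le\bar f_\Xi(\nu/2)+f_\Theta(\nu/2)$, and Dudley's bound gives $2\mathfrak R\le G_n$.

Fix a nonrandom pair $w\in\Xi\times\Theta$ and put
$$\Phi=\sup_{\Xi\times\Theta}(R-R_n)+(R_n-R)(w)-2\mathfrak R.$$
Since $R_n(\hat\xi,\hat\theta)\le R_n(w)$, we have
$$R(\hat\xi,\hat\theta)-R(w)\le\Phi+G_n.$$
Symmetrization gives $\mathbb E\Phi\le0$. Taking expectations and then the infimum over $w$ yields $\mathbb E\,\mathcal E_{\rm gen}\le\mathbb E\,G_n$.

Changing one example changes the three terms of $\Phi$ by at most $B/n$, $B/n$ and $2B/n$. By McDiarmid's inequality,
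$$\mathbb P\big(\Phi>3B\sqrt{(\log n)/n}\big)\le n^{-9/8}\le1/n.$$
Choosing $w$ with $R(w)\le\inf R+3B/n$ proves (4). ∎

### B.2 Retriever error: proof of (5)

Fix $\theta$, $\tau$ and $x$, and write $\eta=\eta(\theta,\tau)$ and $p_z=p_\theta(z|x)$. Let $z_0$ minimize $g_{\xi^*}(x,\cdot)$ on $\mathcal I$, and set
$$a_z=g_{\xi^*}(x,z)-g_{\xi^*}(x,z_0)\in[0,B],\qquad\bar a=\sum_zp_za_z.$$
The mean of $\bar a$ over $X$ is $R(\xi^*,\theta)-M$, so it suffices to bound $\bar a$. The definition of $\eta$ gives $\tau a_z\le2\eta+r_\theta(x,z_0)-r_\theta(x,z)$, that is,
$$e^{\tau a_z}\le e^{2\eta}\,p_{z_0}/p_z.\tag{8}$$
By (J),
$$\tau\bar a\le\log\sum_zp_ze^{\tau a_z}\le2\eta+\log m.$$
This is (5) with coefficient $2/\tau$. For $m\ge8$ it proves all of (5), since $B<2/\tau$ implies $\bar a\le B<(\log m)/\tau$.

To obtain the coefficient $B$ for every $m$, we may assume $\eta<1$, as $\bar a\le B$. For $z\ne z_0$ we have $p_{z_0}\le1-p_z$, so (8) gives
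$$p_ze^{(1-\eta)\tau a_z}\le e^{2\eta(1-\eta)}p_z^{\eta}(1-p_z)^{1-\eta}\le e^{2\eta(1-\eta)}\eta^\eta(1-\eta)^{1-\eta}\le1.$$
The second step maximizes over $p_z$, with $0^0=1$. The third uses $t\le e^{t-1}$ at $t=\eta$ and $t=1-\eta$. The left side is also at most $1$ for $z=z_0$. Hence (J) gives $(1-\eta)\tau\bar a\le\log m$, and so $\bar a\le B\eta+(\log m)/\tau$. ∎

### B.3 Predictor error: proof of (6)

Fix $\xi$ and $x$. Write $\pi_y=\mathbb P(Y=y\mid X=x)$, $v=h_\xi(x,z^*(x))$ and $D=D_\xi(x)$. Moving each score by at most $D$ changes the numerator and denominator of a softmax by factors of at most $e^D$. So Assumption 3.2 and (1) give
$$\pi_y\le e^{2D}q_v(y)+\beta\le(e^{2D}+\beta e^B)\,e^{-\ell(v,y)}.\tag{9}$$
For any $v'\in\mathbb R^K$, (1) also gives
$$\sum_ye^{-\ell(v',y)}\le\sum_y\big(q_{v'}(y)+(1-q_{v'}(y))e^{-B}\big)=1+(K-1)e^{-B}.\tag{10}$$
Applying (J), then (9) and (10), we get
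$$\begin{aligned}\sum_y\pi_y\big(\ell(v,y)-\ell(v',y)\big)&\le\log\sum_y\pi_y\,e^{\ell(v,y)}e^{-\ell(v',y)}\\&\le\log(e^{2D}+\beta e^B)+\log\big(1+(K-1)e^{-B}\big)\\&\le2D+\beta e^B+(K-1)e^{-B}.\end{aligned}$$
Given a score function $h$, take $v'=h(x,z)$ with $z$ minimizing $g_h(x,\cdot)$. The left side becomes $g_\xi(x,z^*(x))-\min_zg_h(x,z)$. Now average over $X$, use $M\le\mathbb E\,g_\xi(X,z^*(X))$, and optimize over $h$ and $\xi$. This proves (6) and completes the proof of Theorem 3.3. ∎

## Appendix C. Proof of Corollary 3.4

Apply (5) to the score $\lambda r_\theta$ with parameter $\lambda\tau$, and let $\lambda\to\infty$. This gives $\mathcal E_{\rm ret}\le2\eta(\theta,\tau)/\tau$, and $\tau=1$ yields the first claim.

If $m=1$, then $\mathcal E_{\rm ret}=0$. Otherwise $B\ge1$ implies $B\log m\ge\log2>16/27$. Using $0\le\mathcal E_{\rm ret}\le B$ and the AM–GM inequality,
$$B\eta(\theta,\tau)+\frac{\log m}{\tau^2}\ge\mathcal E_{\rm ret}\Big(\frac{B\tau}4+\frac{B\tau}4+\frac{\log m}{B\tau^2}\Big)\ge3\,\mathcal E_{\rm ret}\Big(\frac{B\log m}{16}\Big)^{1/3}\ge\mathcal E_{\rm ret}.\qquad∎$$

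## Appendix D. Proof of Proposition 4.1

**Construction.** Index both $\mathcal X$ and $\mathcal I$ by the field $\mathbb F_n$, and let $k=\lceil n/\log_2n\rceil$. Since $n^k\ge2^n$, we can assign to each $s\in\{\pm1\}^{\mathcal X}$ its own polynomial $c_s$ of degree less than $k$. Two such polynomials agree at fewer than $k$ points.

The classes contain the zero retriever, the zero predictor and, for every $s$,
$$r_s(x,z)=2\log n\cdot\mathbf 1\{z=c_s(x)\},\qquad u_s(x,z)=\tfrac12\,s(x)\,p_s(z|x).$$
Here $p_s$ is the softmax of $r_s$, so $p_s(c_s(x)|x)\ge1-1/n$. Call the pairs $(u_s,r_s)$ *matched*.

By (7), $\xi^*$ is the zero predictor and $\mathrm{gap}=0$. The retriever term is therefore $0$, as one sees by taking $r=0$ and $\tau\to\infty$.

**The bound tends to zero.** With the zero predictor, $F=\log2$. With the predictor $u_s$ and any retriever $\theta$, (7) gives $|\ell-\log2|\le2|u_s|$, and hence
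$$|F(x,y)-\log2|\le\sum_zp_\theta(z|x)\,p_s(z|x)\le1.$$
The sum equals $1/n$ for the zero retriever. For the retriever $r_t$, it is at most $2/n$ wherever $c_t(x)\ne c_s(x)$.

Let $\hat\mu$ be the empirical distribution of the $x_i$, and let $Q=\sum_x\hat\mu(x)^2$. By Cauchy–Schwarz, a set of at most $k$ points has $\hat\mu$-mass at most $\sqrt{kQ}$. So every unmatched pair satisfies
$$\|F-\log2\|_n\le\rho:=2/n+(kQ)^{1/4}.\tag{11}$$
Since $\mathbb EQ\le2/n$ and $k/n\to0$, we have $\mathbb E\rho\to0$.

Once either component is fixed, at most one choice of the other gives a matched pair. By (11), all the covering numbers in $f_\Theta$ and $f_\Xi$ are at most $2$ at radii at least $2\rho$. Taking $\varepsilon=\min\{4\rho,B/2\}$ bounds the printed entropy term by $32\rho+24B\sqrt{(\log2)/n}$. Hence the whole bound tends to zero in mean.

**The excess risk does not.** For matched pairs, uniformly in $s$, $x$ and $y$,
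$$F(x,y)=\log2+\log\cosh\tfrac12-\tfrac12\,y\,s(x)+O(1/n).\tag{12}$$
Let $U$ be the fraction of examples whose input occurs exactly once in the sample. Its mean is $(1-1/n)^{n-1}$, and changing one example changes it by at most $2/n$. By McDiarmid's inequality, $U\to1/e$ in probability.

Choose $s(x)$ to be a majority label at $x$. Then $\frac1n\sum_iy_is(x_i)\ge U$. Since $\log\cosh\frac12\le\frac18$ and $\frac1{2e}-\frac18>0.05$, this matched pair has $R_n<\log2-0.05$ with probability tending to one. By (11), every unmatched pair has $R_n\ge\log2-\rho$.

So, with probability tending to one, every empirical minimizer is matched. In that event, (12) and $R^*\le\log2$ give
$$\Delta\ge\log\cosh\tfrac12-O(1/n)>0.1$$
for large $n$. ∎
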